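\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof:~}}{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title{Controller Order Needed to Stabilize an Unstable Ordinary Differential System through a String with Uncertain Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controllable, single-input, exponentially unstable linear ordinary differential equation is actuated through a string with boundary damping. Its state is fed back by a finite-dimensional linear time-invariant controller, whose least order is studied. For a known wave speed, we first characterize the intervals of damping that a single controller can cover. If the upper end of the interval is fixed below an explicit threshold and the lower end $\eps$ tends to zero, the least order is asymptotic to $\log(1/\eps)/(2\log\log(1/\eps))$. A sufficiently small fixed uncertainty on the speed makes it comparable to $\log(1/\eps)$. If the speed is known and both ends tend to zero, the order stays bounded exactly when the lower end is at least a fixed power of the upper end.
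\end{abstract}

\section{Introduction}

When an actuator drives a load through a cable or a long shaft, the model couples an ordinary differential equation (ODE) with a string equation. Barreau, Gouaisbaut, Seuret and Sipahi \cite{source} analyzed this loop for a string with a damper at its far end. For a given feedback gain, they computed the stability area in the plane of damping and travel time, and estimated it by robust analysis tools. A Lyapunov counterpart is given in \cite{lyap}. They exclude zero damping, since no finite-dimensional controller exponentially stabilizes the undamped string \cite[Remark 2]{source}. Damping is however often small and poorly known. How many states does a controller need if the stability area has to come within $\eps$ of the undamped case?

Earlier designs fall into two groups. The first uses infinite-dimensional controllers, obtained by backstepping \cite{krstic}, from observers \cite{fkirine}, or from a second wave equation \cite{dynamic}. The last reference gives sufficient conditions for robustness to speed and damping. The second group uses finite-dimensional controllers, which are computed by optimization \cite{apkarian} or shown to exist for classes of infinite-dimensional plants \cite{xia,bajodek}. For flexible structures, it has long been known that such controllers can destabilize neglected modes \cite{balas} and that passive damping is needed beyond their bandwidth \cite{flotow}. Robustness to the damping of a beam is examined in \cite{bontsema}. In a different problem, stabilization by a stable controller, the required order is known to be unbounded \cite{smith}. We know of no earlier result that determines how the least order depends on the damping.

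We work with the transfer function of \cite{source}. The damping enters the characteristic equation like a gain, so the conformal mapping method of Tannenbaum \cite{tannenbaum,kt} applies; see \cite{fot} for distributed plants. Here the interpolant must also behave correctly at infinitely many points of the imaginary axis. The order is then governed by the imaginary part of the frequency response of the finite-dimensional subsystem. Instability prevents this function from being small at low frequencies, whereas light damping forces it to be small at high frequencies. This leads to a problem of Zolotarev type \cite{gonchar}.

Section 2 formulates the problem and Section 3 collects properties of the characteristic equation. Section 4 proves a lower bound on the order. Section 5 states the three theorems and constructs the controllers. Section 6 treats two examples.

The contributions concern controllable single-input ODEs with an eigenvalue in the open right half-plane, under linear time-invariant feedback of the ODE state. Theorem~\ref{th:margin} determines, for a known speed, which damping intervals can be covered. Theorem~\ref{th:order} is the main result. Fix the upper end of the interval below an explicit threshold, and let the travel time have a small relative uncertainty $\delta\geq0$. For large $\nu$, the infimum of the lower ends reachable with $\nu$ states is
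\[
\big(\text{a quantity comparable to }\ \delta+1/\nu\big)^{2\nu}.
\]
Theorem~\ref{th:small} treats a known speed and intervals that shrink to zero. It shows in particular that a known damping, however small, needs only a bounded order.

\medskip
\textbf{Notations:} $\C^+=\{\Re s\geq0\}$, $\Sigma_\Omega=\{0\leq\Re s\leq\Omega,\ |\Im s|\leq\Omega\}$, and $\|\cdot\|_\infty$ is the supremum norm on $\C^+$. A function is holomorphic on a closed set if it is so on a neighborhood, and it is \emph{real} if $f(\bar s)=\overline{f(s)}$. A polynomial $d$ \emph{divides} $f$ if $f/d$ is holomorphic on $\C^+$. The Lebesgue measure of $E\subset\R$ is $|E|$, and $W^{1,2}$ is the Sobolev space on $\R$. We write $z=e^{-s}$. The constant $C$ may change from line to line.

\section{Problem Statement}

\subsection{The closed-loop system}

We consider the interconnection of \cite{source} with a dynamic controller:
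\begin{subequations}\label{eq:sys}
\begin{align}
\dot X(t)&=AX(t)+B\big(u(1,t)+r(t)\big),\\
u_{tt}(x,t)&=c^2u_{xx}(x,t),\qquad x\in[0,1],\\
u_x(1,t)&=-c_0u_t(1,t),\\
u(0,t)&=KX(t)+K_cX_c(t),\\
\dot X_c(t)&=A_cX_c(t)+B_cX(t).
\end{align}
\end{subequations}
Here $u$ and the input $r$ are scalar, $X\in\R^n$ and $X_c\in\R^\nu$. The integer $\nu\geq0$ is the \emph{order} of the controller, and $\bar n=n+\nu$. Throughout the paper,
\begin{center}
\emph{$(A,B)$ is controllable and $A$ has an eigenvalue $p$ with $\Re p>0$.}
\end{center}
The string is described by its travel time $\tau=1/c$ and its damping $\kappa=cc_0>0$, called $c_1$ in \cite{source}. Rescaling time does not change $\kappa$, so we take the nominal travel time to be $1$.

By \cite[Section 3]{source}, the transfer function from $u(0,\cdot)$ to $u(1,\cdot)$ is $1/V_{\kappa,\tau}$, where
\[
V_{\kappa,\tau}(s)=\cosh\tau s+\kappa\sinh\tau s,\qquad V_\kappa=V_{\kappa,1}.
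\]
The finite-dimensional part has the strictly proper transfer function
\[
H(s)=\big(K+K_c(sI-A_c)^{-1}B_c\big)(sI-A)^{-1}B=\frac{N(s)}{D(s)},
\]
with $D(s)=\det(sI-A)\det(sI-A_c)$.

\begin{de}
System \eqref{eq:sys} is \textbf{stable} for $(\kappa,\tau)$ if $\Delta=DV_{\kappa,\tau}-N$ has no zero in $\C^+$. For $0<\kappa_-\leq\kappa_+$ and $0\leq\delta\leq1/2$, the number $\nu^*(\kappa_-,\kappa_+,\delta)$ is the least order of a controller that makes it stable on the whole rectangle
\begin{equation}\label{eq:rect}
[\kappa_-,\kappa_+]\times[1-\delta,1+\delta].
\end{equation}
It is infinite if there is no such controller.
\end{de}

Since $2e^{-\tau s}V_{\kappa,\tau}=1+\kappa+(1-\kappa)e^{-2\tau s}$, we have
\begin{equation}\label{eq:pr}
\Re\big(e^{-\tau s}V_{\kappa,\tau}(s)\big)\geq\min(1,\kappa),\qquad s\in\C^+.
\end{equation}
The transfer function $NV_{\kappa,\tau}/\Delta$ from $r$ to $u(0,\cdot)$ of a stable system is therefore bounded on $\C^+$. Our definition is thus the input/output stability of \cite{source}, with unstable cancellations excluded.

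\subsection{A measure of instability}

Let $d_+$ and $d_0$ be the monic factors of $\det(sI-A)$ that collect the roots with $\Re s>0$ and $\Re s=0$, respectively. If $d_0$ is odd, we multiply it by $s$, so that it is always even. Put $d=d_+d_0$ and
\begin{equation}\label{eq:gamma}
\gamma=\inf\big\{\|f\|_\infty:\ f\text{ holomorphic on }\C^+,\ d_+\text{ divides }f-e^{s}\big\},\qquad
\kappa^*=\frac{4\gamma}{(\gamma-1)^2}.
\end{equation}
Note that $\gamma\geq e^{\Re p}>1$. We use two facts from Nevanlinna--Pick theory \cite{sarason,bgr}. First, the infimum is attained by a unique function, which is $\gamma$ times a finite Blaschke product. It is real by uniqueness. Second, if $(A_+,B_+)$ is a real controllable single-input pair with characteristic polynomial $d_+$, then
\begin{equation}\label{eq:pick}
\gamma^2=\lambda_{\max}\big(\Gamma^{-1}e^{A_+}\Gamma e^{A_+^\top}\big),\qquad A_+\Gamma+\Gamma A_+^\top=B_+B_+^\top.
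\end{equation}

\section{Input / Output Analysis}

\subsection{Realizable transfer functions}

The first lemma allows us to design $H$ in place of the controller.

\begin{lemma}\label{lem:real}
Let $N_1,D_1$ be real polynomials such that $\deg N_1<\deg D_1$ and $d$ divides $D_1$. There is a controller of order at most $\deg D_1+n$ for which $\Delta$ equals $D_1V_{\kappa,\tau}-N_1$ times a fixed Hurwitz polynomial.
\end{lemma}
\begin{proof}
Write $\det(sI-A)=d_ud_s$, where $d_s$ is Hurwitz and $d_u$ is a factor of $d$. By controllability, there is a row $K_0$ with $K_0\operatorname{adj}(sI-A)B=(s+1)^{n-1}$. Apply to $K_0X$ the companion realization of the proper fraction with numerator $N_1d_s$ and denominator $(s+1)^{n-1}D_1/d_u$. Up to a common constant, $(N,D)=(s+1)^{n-1}d_s\cdot(N_1,D_1)$.
\end{proof}

\subsection{High-frequency poles}

A high-frequency mode of the string is stable if $\Im H$ has the right sign near it, or is small compared with $\kappa$. This is a version of the usual alternative between phase and gain stabilization of flexible modes.

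\begin{lemma}\label{lem:high}
Let $\kappa>0$ and let $\Omega$ be a positive integer multiple of $\pi/\tau$. Let $H$ be continuous on $\{s\in\C^+:|s|\geq\Omega\}$, holomorphic inside, and bounded there by $1/2$. Assume that
\begin{equation}\label{eq:sign}
\frac{\Im H(i\omega)}{\sin\tau\omega}<\kappa\qquad\text{whenever }|\omega|\geq\Omega\text{ and }|\cos\tau\omega|\leq\tfrac12.
\end{equation}
Then $V_{\kappa,\tau}-H$ has no zero in $\C^+\setminus\Sigma_\Omega$.
\end{lemma}
\begin{proof}
For $x\geq0$,
\[
V_{\kappa,\tau}(x+i\omega)=(\cosh\tau x+\kappa\sinh\tau x)\cos\tau\omega+i(\sinh\tau x+\kappa\cosh\tau x)\sin\tau\omega.
\]
Hence $|V_{\kappa,\tau}|\geq1$ if $x\geq\Omega$ or $\tau\omega\in\pi\mathbb Z$. It remains to treat the rectangles $0\leq x\leq\Omega$, $l\pi\leq\tau\omega\leq(l+1)\pi$ contained in $|\omega|\geq\Omega$. For $t\in[0,1]$, the function $V_{\kappa,\tau}-tH$ has no zero on the top, bottom and right sides. A zero on the left side would give $|\cos\tau\omega|\leq1/2$ and $\kappa=t\Im H/\sin\tau\omega$, contrary to \eqref{eq:sign}. The number of zeros inside is thus independent of $t$. For $t=0$ there are none, by \eqref{eq:pr}.
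\end{proof}

\subsection{The damping as an uncertain gain}

For $\tau=1$, we can write
\begin{equation}\label{eq:G}
V_\kappa-H=(G+\kappa)\sinh s,\qquad G=\frac{\cosh s-H}{\sinh s}=1+\frac{z-H}{\sinh s}.
\end{equation}
For $0\leq\kappa_-<\kappa_+$, define
\begin{equation}\label{eq:rho}
\rho=\frac{\sqrt{1+\kappa_+}-\sqrt{1+\kappa_-}}{\sqrt{1+\kappa_+}+\sqrt{1+\kappa_-}},\qquad
J(\xi)=\frac{\kappa_+-\kappa_-}{4}\Big(\xi+\frac1\xi\Big)-\frac{\kappa_++\kappa_-}{2}.
\end{equation}
The map $J$ is conformal from the open unit disk onto the complement of the segment $[-\kappa_+,-\kappa_-]$ in the Riemann sphere, and $J(\rho)=1$. The map
\begin{equation}\label{eq:Psi}
\Psi(F)=J\Big(\frac{\rho-F}{1-\rho F}\Big)=1+\frac{\beta F}{(\rho-F)(1-\rho F)},\qquad
\beta=\frac{(\kappa_+-\kappa_-)(1-\rho^2)^2}{4\rho},
\end{equation}
is conformal between the same domains, with $\Psi(0)=1$ and $\Psi(\rho)=\infty$.

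\begin{lemma}\label{lem:schur}
Let $0<\kappa_-<\kappa_+$. If \eqref{eq:sys} is stable on $[\kappa_-,\kappa_+]\times\{1\}$, then $G=\Psi(zf)$, where $f$ is holomorphic on $\C^+$, $\|f\|_\infty<1$, and $d_+$ divides $\rho-zf$.
\end{lemma}
\begin{proof}
We have $G+\kappa=\Delta/(D\sinh s)$. So $G$ omits the segment on $\C^+$, and its poles there are the zeros of $D\sinh s$, with multiplicities. Hence $F=\Psi^{-1}(G)$ is holomorphic on $\C^+$, $|F|<1$, and $d_+$ divides $\rho-F$. By \eqref{eq:G}, $F=O(|z|)$ uniformly as $\Re s\to\infty$. Thus $f=F/z$ is bounded, and $\|f\|_\infty=\sup_\omega|F(i\omega)|$. On the imaginary axis, $|G+\kappa|\geq\min(1,\kappa_-)-|H|$ for all $\kappa\in[\kappa_-,\kappa_+]$. As $H(\infty)=0$, the set $G(i\R)$ is at a positive distance from the segment. Therefore $\|f\|_\infty<1$.
\end{proof}

\section{A frequency domain bound on the order}

\begin{proposition}\label{prop:lower}
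There is $a_0>0$, depending only on $p$, such that if $\kappa_-<\kappa_+$ and \eqref{eq:sys} is stable on the rectangle \eqref{eq:rect}, then
\[
\frac{\kappa_-}{\kappa_+}\geq\Big(a_0\,\rho^3\big(\delta+1/\bar n\big)\Big)^{2\bar n}.
\]
\end{proposition}

\begin{remark}
The proof only uses that $N,D$ are real, $\deg N<\deg D=\bar n$ and $D(p)=0$. It applies to every system of \cite{source} whose ODE has an eigenvalue with positive real part. The stability area of such a system never contains a segment $(0,\kappa_+]\times\{\tau\}$.
\end{remark}

The proof needs three lemmas. The first two are stated under the hypotheses of the proposition.

\begin{lemma}\label{lem:large}
There is $a_1\in(0,1)$, depending only on $p$, with the following property. For $t=a_1\rho$, some set $E\subset[-1/t,1/t]$ with $|E|\geq t$ satisfies $|\Im H(i\omega)|\geq t\kappa_+/2$ for all $\omega\in E$.
\end{lemma}
\begin{proof}
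With $f$ from Lemma~\ref{lem:schur}, put $\Xi=(\rho-zf)/(1-\rho zf)$. Then $G=J(\Xi)$, $|\Xi|<1$, $\Xi(p)=0$, and $(\Xi-\rho)/z$ is bounded. Consider the Poisson and Fej\'er kernels
\[
\mathsf P(\omega)=\frac{\Re p}{\pi|i\omega-p|^2},\qquad \mathsf F(\omega)=\frac{1-\cos\omega}{\pi\omega^2}.
\]
Both have integral one, and $\mathsf F\leq C_p\mathsf P$ for some constant $C_p$. Poisson's formula gives $\int\Re\Xi(i\omega)\,\mathsf P\,d\omega=0$. The function
\[
(\Xi-\rho)\frac{\cosh s-1}{s^2}=\frac{\Xi-\rho}{z}\cdot\frac{(1-z)^2}{2s^2}
\]
is holomorphic and $O(|s|^{-2})$ on $\C^+$, so Cauchy's theorem gives $\int\Re\Xi(i\omega)\,\mathsf F\,d\omega=\rho$. Let $E_0=\{\omega:\Re\Xi(i\omega)<0\}$. Taking positive and negative parts,
\[
\rho\leq C_p\int(\Re\Xi)^+\,\mathsf P\,d\omega=C_p\int(\Re\Xi)^-\,\mathsf P\,d\omega\leq C_p\int_{E_0}\mathsf P\,d\omega.
\]
On $E_0$, the value of $G$ is finite and $\Re(\Xi+1/\Xi)<0$. Hence
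\[
-\frac{\Im H(i\omega)}{\sin\omega}=\Re G(i\omega)<-\frac{\kappa_+}{2}.
\]
Remove from $E_0$ the points where $|\omega|>1/t$ or $|\sin\omega|<t$. They carry a $\mathsf P$-mass $O(t)$. Since $\mathsf P$ is bounded, the remaining set $E$ has $|E|\geq t$ if $a_1$ is small enough.
\end{proof}

\begin{lemma}\label{lem:small}
We have $|\Im H(i\omega)|<\kappa_-$ outside a set of measure at most $19\pi/(\delta+1/\bar n)$.
\end{lemma}
\begin{proof}
Let $V=V_{\kappa_-}$ and $\Delta=DV-N$. The curve $V(i\R)$ is the boundary of the ellipse $\mathcal E=\{x+iy:x^2+y^2/\kappa_-^2<1\}$. Let $\Lambda$ be the measure of the bounded set $\{\omega:H(i\omega)\notin\mathcal E\}$, which includes the imaginary poles of $H$. It suffices to prove $\Lambda\leq17\pi\bar n$ and $\Lambda\delta\leq2\pi$.

By stability, $N$ and $D$ have no common imaginary zero. The condition $H(i\omega)\in\partial\mathcal E$ is a polynomial equation of degree $4\bar n$. For large $L$, its roots cut $[-L,L]$ into at most $4\bar n+1$ closed intervals. On each of them, either $H\in\overline{\mathcal E}$ throughout or $H\notin\mathcal E$ throughout. We write respectively
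\[
z\Delta=D\cdot zV\cdot(1-H/V)\qquad\text{or}\qquad z\Delta=-z\cdot N\cdot(1-V/H).
\]
No factor vanishes on the interval concerned. By stability and the convexity of $\mathcal E$, the last factor avoids $(-\infty,0]$, so its argument changes by less than $2\pi$. By \eqref{eq:pr}, the argument of $zV$ changes by less than $\pi$. Summed over all intervals, the factors $D$ and $N$ contribute at most $\pi\bar n$ each, and the factor $-z$ contributes $-\Lambda$. The increase of $\arg(z\Delta)$ from $-iL$ to $iL$ is thus at most $2\pi\bar n+3\pi(4\bar n+1)-\Lambda$.

As $\Delta$ has no zero in $\C^+$, this increase equals the one along the right half-circle of radius $L$. There $z\Delta=D\cdot zV\cdot(1+o(1))$, so the increase is at least $\pi\bar n-\pi-o(1)$. Hence $\Lambda\leq13\pi\bar n+4\pi\leq17\pi\bar n$.

If $\delta>0$ and $|\omega|\geq\pi/\delta$, then $V_{\kappa_-,\tau}(i\omega)$ covers $\partial\mathcal E$ as $\tau$ runs over $[1-\delta,1+\delta]$. So $H(i\omega)\notin\partial\mathcal E$. By continuity and $H(\infty)=0$, we get $H(i\omega)\in\mathcal E$ for all these $\omega$. Hence $\Lambda\delta\leq2\pi$.
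\end{proof}

The third lemma is an elementary form of Gonchar's lower bound for Zolotarev numbers \cite{gonchar}.

\begin{lemma}\label{lem:zolo}
Let $y$ be a quotient of two polynomials of degree at most $k$. Let $E,E'\subset[-L,L]$ satisfy $|E|>0$ and $|E'|\geq L$. If $|y|\geq y_1>0$ on $E$ and $|y|\leq y_2$ on $E'$, then $y_1/y_2\leq(36e^2L/|E|)^k$.
\end{lemma}
\begin{proof}
For $w\in\C$, let $\varphi(w)$ be the mean of $\log|\omega-w|$ over $E$ minus its mean over $E'$. If $|w|\leq2L$, the mean over a set $S\subset[-L,L]$ lies between $\log(|S|/(2e))$ and $\log3L$. If $|w|>2L$, then $|\varphi(w)|\leq\log3$. In both cases,
\[
-\log(6eL/|E|)\leq\varphi(w)\leq\log(6e).
\]
The difference of the two means of $\log|y|$ is at least $\log(y_1/y_2)$. It equals the sum of $\varphi$ over the finite zeros of $y$ minus the sum over its finite poles, which gives the claim.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:lower}.}
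Put $\theta=\delta+1/\bar n$, $t=a_1\rho$ and $L=19\pi/(t\theta)$. The set $E$ of Lemma~\ref{lem:large} lies in $[-L,L]$. By Lemma~\ref{lem:small}, $|\Im H(i\omega)|<\kappa_-$ on a subset of $[-L,L]$ of measure at least $L$. The function $\Im H(i\omega)=\Im(N\overline D)/|D|^2$ is a quotient of polynomials in $\omega$ of degree at most $2\bar n$. Lemma~\ref{lem:zolo} gives
\[
\frac{\kappa_-}{\kappa_+}\geq\frac t2\Big(\frac{t^2\theta}{684\pi e^2}\Big)^{2\bar n}\geq\Big(\frac{t^3\theta}{1368\pi e^2}\Big)^{2\bar n}.
\]
This is the claimed bound. \hfill$\square$

\section{Robust Stabilization}

\subsection{Damping margin and least order}

\subsubsection{Main theorems}

Lemma~\ref{lem:schur} restricts the damping interval, and Proposition~\ref{prop:lower} restricts the order. The next two theorems give the converse statements. Recall that $\kappa^*$ is defined in \eqref{eq:gamma}.

\begin{theo}\label{th:margin}
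Let $0<\kappa_-<\kappa_+$. Then $\nu^*(\kappa_-,\kappa_+,0)$ is finite if and only if
\begin{equation}\label{eq:margin}
\frac{1+\kappa_+}{1+\kappa_-}<1+\kappa^*.
\end{equation}
\end{theo}

Thus $[\eps,\kappa_+]$ can be covered for every $\eps>0$ exactly when $\kappa_+\leq\kappa^*$.

\begin{theo}\label{th:order}
Fix $\kappa_+\in(0,\kappa^*)$, and let $\eps_\nu(\delta)=\inf\{\eps\in(0,\kappa_+):\nu^*(\eps,\kappa_+,\delta)\leq\nu\}$. There are positive constants $a,b,\delta_0,\nu_0$, depending on $A$ and $\kappa_+$, such that
\begin{equation}\label{eq:law}
\Big(a\big(\delta+\tfrac1\nu\big)\Big)^{2\nu}\leq\eps_\nu(\delta)\leq\Big(b\big(\delta+\tfrac1\nu\big)\Big)^{2\nu}
\qquad\text{for }\nu\geq\nu_0,\ 0\leq\delta\leq\delta_0.
\end{equation}
Consequently, as $\eps\to0$,
\begin{equation}\label{eq:asym}
\nu^*(\eps,\kappa_+,0)\sim\frac{\log(1/\eps)}{2\log\log(1/\eps)},
\end{equation}
and, for fixed $0<\delta<\min(\delta_0,1/b)$,
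\begin{equation}\label{eq:asym2}
\frac{1+o(1)}{2\log(1/(a\delta))}\leq\frac{\nu^*(\eps,\kappa_+,\delta)}{\log(1/\eps)}\leq\frac{1+o(1)}{2\log(1/(b\delta))}.
\end{equation}
\end{theo}

\begin{remark}
The right-hand side of \eqref{eq:asym} depends neither on the ODE nor on $\kappa_+$.
\end{remark}

\subsubsection{Proof of Theorems \ref{th:margin} and \ref{th:order}}

By \eqref{eq:gamma} and \eqref{eq:rho}, condition \eqref{eq:margin} is equivalent to $\rho\gamma<1$. Up to and including Proposition~\ref{prop:upper}, we fix $0\leq\kappa_-<\kappa_+$ with $\rho\gamma<1$. The value $\kappa_-=0$ is allowed. We build an irrational transfer function, show that its imaginary part can be modified, and then make it rational.

\paragraph{An irrational design.}

\begin{lemma}\label{lem:ideal}
There exist a positive integer multiple $\Omega$ of $2\pi$, a real even polynomial $Q$ and a real function $H_*$ with the following properties.
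\begin{enumerate}
\item[(a)] $d$ divides $Q$, the roots of $Q$ lie in $|s|<\Omega$, and $Q(i\omega)>0$ for $|\omega|\geq\Omega$.
\item[(b)] $QH_*$ is holomorphic on $\C^+$, and $Q(V_\kappa-H_*)$ has no zero in $\Sigma_{2\Omega}$ for $\kappa\in[\kappa_-,\kappa_+]$.
\item[(c)] In $\C^+$, $|H_*|\leq1/3$ for $|s|\geq\Omega$, and $H_*$ and $H_*'$ are $O(|s|^{-2})$ at infinity.
\item[(d)] $\Im H_*(i\omega)\sin\omega<0$ whenever $|\omega|\geq\Omega$ and $|\cos\omega|\leq3/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: two partial solutions.} By Section 2.2, there is a real rational $f_0$ with $\|f_0\|_\infty=\rho\gamma<1$ such that $d_+$ divides $\rho-zf_0$.

At high frequencies we aim at $H=z/4$. In \eqref{eq:G}, this corresponds to
\[
G_\infty=\frac14+\frac34\cdot\frac{1+z^2}{1-z^2}.
\]
On the disk $|z|\leq1$, this function has simple poles at $\pm1$, has real part at least $1/4$ elsewhere, and equals $1$ at $z=0$. Hence
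\[
f_\infty=\frac{\Psi^{-1}(G_\infty)}{z},\qquad U_\infty=\frac{\rho-zf_\infty}{1-z^2}
\]
are holomorphic functions of $z$ on the closed disk, with $\max|f_\infty|<1$ and $U_\infty\neq0$.

By Hermite interpolation, choose a real strictly proper rational function $h(s)$, with all poles at $-1$, such that $(U_\infty-zh)/d$ is holomorphic on $\C^+$ and nonzero at $s=0$. Put $g=f_\infty+(1-z^2)h$. Then $g$ is bounded and $\rho-zg=(1-z^2)(U_\infty-zh)$.

\emph{Step 2: gluing $g$ and $f_0$.} Let $(v_l)$ be the finite list consisting of $1-z^2$, of $1/(1+s)$, and of $(s-i\omega_0)/(1+s-i\omega_0)$ for each root $i\omega_0$ of $sd_0(s)$, repeated with its multiplicity. Each $v_l$ has nonnegative real part on $\C^+$. For $\eta,\lambda>0$, define the real functions
\[
w=\prod_l\big(1-(1+\lambda v_l)^{-\eta}\big),\qquad f=(1-w)g+wf_0.
\]
Each factor of $w$ lies within $\eta\pi/2$ of $[0,1]$. So $|w|+|1-w|\leq1+O(\eta)$, uniformly in $s$ and $\lambda$.

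Fix $\vartheta<1$ larger than $\rho$, $\|f_0\|_\infty$ and $\max|f_\infty|$. If $1-z^2$ or $1/(1+s)$ is small, so is $g-f_\infty$. At each root of $sd_0$, we have $|g|=\rho$. Hence there is $v_*>0$ such that $|g|\leq\vartheta$ wherever $\min_l|v_l|\leq v_*$. Choose $\eta$ so small that $|f|\leq(1+\vartheta)/2$ on this set for every $\lambda$. On the rest of $\C^+$, $w\to1$ and $f\to f_0$ uniformly as $\lambda\to\infty$. We fix $\lambda$ such that $\|f\|_\infty<1$.

\emph{Step 3: the transfer function.} The function
\[
U=\frac{\rho-zf}{1-z^2}=(U_\infty-zh)+\frac{w}{1-z^2}\,z(g-f_0)
\]
is holomorphic on $\C^+$. Moreover, $sd_0$ divides $w/(1-z^2)$ and $d_+$ divides $z(g-f_0)$. So $U/d$ is holomorphic on $\C^+$ and nonzero at $0$. Using \eqref{eq:Psi}, set
\[
H_1=\cosh s-\Psi(zf)\sinh s=z-\frac{\beta f}{2U(1-\rho zf)}.
\]
For $\kappa\in[\kappa_-,\kappa_+]$, the function
\begin{equation}\label{eq:zerofree}
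2zU(V_\kappa-H_1)=\big(\Psi(zf)+\kappa\big)(\rho-zf)
\end{equation}
is holomorphic and has no zero on $\C^+$.

By their formulas, $f$ and $U$ are holomorphic functions of the two variables $(z,1/s)$ near $\{|z|\leq1\}\times\{0\}$. At $1/s=0$, they reduce to $f_\infty$ and $U_\infty$. Therefore $U$ has finitely many zeros in $\C^+$, and $H_1=z/4+O(1/s)$ and $H_1'=O(1)$ at infinity. The order of $U$ at $0$ is that of $d_0$, which is even. So there is a real even polynomial $Q$ whose zeros in $\C^+$ are those of $U$, with the same multiplicities. Choose its sign and $\Omega$ so that (a) holds and $|H_1-z/4|\leq1/20$ for $|s|\geq\Omega$. Then $H_1$ satisfies (d), and it satisfies (b) by \eqref{eq:zerofree}.

\emph{Step 4: roll-off.} For large $\mu>0$, put
\[
H_*(s)=\frac{\mu^2}{\mu^2-s^2}\big(H_1(s)-H_1(\mu)\big).
\]
The singularity at $\mu$ is removable, and the decay required in (c) holds. Since $H_1(\mu)$ is real, $\Im H_*(i\omega)$ is a positive multiple of $\Im H_1(i\omega)$, which gives (d). As $\mu\to\infty$, we have $H_1(\mu)\to0$ and $QH_*\to QH_1$ uniformly on $\Sigma_{2\Omega}$, which gives (b). Finally, $|H_*|\leq3/10+o(1)$ on the boundary of $\{s\in\C^+:|s|\geq\Omega\}$. The maximum principle completes (c).
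\end{proof}

\paragraph{Modifying the imaginary part.}
Let $\deg Q=2j$ and $y_*(\omega)=\Im(QH_*)(i\omega)$. An odd function $y:\R\to\R$ is called \emph{admissible} if
\[
\big\|(y-y_*)/(1+\omega^2)^j\big\|_{W^{1,2}}<\eta_0,
\]
where $\eta_0$ is fixed in the next lemma. Admissibility is preserved by sufficiently small odd perturbations in $W^{1,2}$.

\begin{lemma}\label{lem:surgery}
There is $\eta_0\in(0,1/2)$ such that every admissible $y$ equals $\Im(QH_y)(i\omega)$ for a real function $H_y$ with the following properties.
\begin{enumerate}
\item[(a)] $QH_y$ is continuous on $\C^+$ and holomorphic inside.
\item[(b)] In $\C^+$, $|H_y|\leq2/5$ for $|s|\geq\Omega$, and $H_y\to0$ at infinity.
\item[(c)] $Q(V_{\kappa,\tau}-H_y)$ has no zero in $\Sigma_{2\Omega}$ for $\kappa\in[\kappa_-,\kappa_+]$ and $|\tau-1|\leq\eta_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Plancherel's theorem and the Cauchy--Schwarz inequality,
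\[
\frac{y(\omega)-y_*(\omega)}{(1+\omega^2)^j}=-\int_0^\infty\varphi(t)\sin\omega t\,dt
\]
for a real-valued $\varphi$ with $\|\varphi\|_{L^1}\leq C\eta_0$. Its Laplace transform $\hat\varphi$ is continuous on $\C^+$, is bounded by $C\eta_0$, and vanishes at infinity. Define $QH_y=QH_*+(1-s^2)^j\hat\varphi$. For small $\eta_0$, the claims follow from Lemma~\ref{lem:ideal}, the compactness of $\Sigma_{2\Omega}\times[\kappa_-,\kappa_+]$, and the boundedness of $(1-s^2)^j/Q$ on $|s|\geq\Omega$.
\end{proof}

\begin{lemma}\label{lem:band}
There is $R=k_0\pi>2\Omega$, with $k_0$ even, that has the following property. Let $\sigma\in C^1[-R,R]$ be even, positive in $(-R,R)$ and zero at $\pm R$. Then there is a real odd polynomial $q$, positive on $[R+\frac12,\infty)$, such that $q\sigma\mathbf 1_{[-R,R]}$ is admissible and
\begin{equation}\label{eq:qsign}
q(\omega)\sin\omega<0\qquad\text{whenever }\Omega\leq|\omega|\leq R\text{ and }|\cos\omega|\leq\tfrac34.
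\end{equation}
\end{lemma}
\begin{proof}
Let $\psi$ be smooth and even, with $0\leq\psi\leq1$, $|\psi'|\leq5$, $\psi=1$ for $|\omega|\leq R-\frac12$ and $\psi=0$ for $|\omega|\geq R-\frac14$. By Lemma~\ref{lem:ideal}, $y_*/(1+\omega^2)^j\in W^{1,2}$. Hence $\psi y_*$ is admissible for large $R$. Approximate $\psi y_*/\sigma$ in $C^1[-R,R]$ by an odd polynomial $q$. A close enough approximation gives admissibility. It also gives \eqref{eq:qsign} by Lemma~\ref{lem:ideal}(d), since $\psi=1$ on the compact set in \eqref{eq:qsign}. Finally, add $(\omega/(R+\frac14))^{2l+1}$ to $q$. For large $l$, this term is negligible in $C^1[-R,R]$ and dominates $q$ on $[R+\frac12,\infty)$.
\end{proof}

\paragraph{A rational design.}
We now give $\Im H$ the stabilizing sign up to the frequency $k\pi$, and make it small beyond with a Butterworth factor.

\begin{proposition}\label{prop:upper}
There are integers $k_1,\nu_1$ and a constant $C_1\geq1$ with the following property. For all integers $k\geq k_1$ and $m\geq2k$, some controller of order at most $m+\nu_1$ makes \eqref{eq:sys} stable whenever
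\[
\kappa\in[\kappa_-,\kappa_+],\qquad\kappa\geq(C_1/k)^{2m},\qquad|\tau-1|\leq1/(4\pi k).
\]
\end{proposition}
\begin{proof}
Let
\[
S_k(\omega)=\prod_{l=k_0}^{k}\Big(1-\frac{\omega^2}{l^2\pi^2}\Big),\qquad\chi_m(\omega)=\frac1{1+(\omega/R)^{2m}}.
\]
The polynomials $S_k$ converge locally uniformly on $\C$ to a function $S_\infty$. Take $q$ from Lemma~\ref{lem:band} with $\sigma=S_\infty$, and put $y=qS_k\chi_m$. The polynomial $q$ and the constants below do not depend on $k$ or $m$.

\emph{Step 1: $y$ is admissible for large $k$.} We show that $y\to qS_\infty\mathbf 1_{[-R,R]}$ in $W^{1,2}$ as $k\to\infty$ with $m\geq2k$. Write $x=|\omega|/R$. For $x\leq2$, we have $qS_k\to qS_\infty$ in $C^1$, and $\chi_m\to\mathbf 1_{[-R,R]}$ boundedly almost everywhere. The remaining term of $y'$ is $qS_k\chi_m'$. Since $S_k(\pm R)=0$, its modulus is at most
\[
Cm|1-x|\min(x^{2m-1},x^{-2m-1}).
\]
This is uniformly bounded and tends to zero pointwise, so dominated convergence applies.

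The polynomials $qS_k$ and $(qS_k)'$ have degree at most $m+\deg q$ and are uniformly bounded on the complex circle of radius $R$. By the maximum principle, they are $O(x^{m+\deg q})$ for $x\geq2$. There $|y|+|y'|\leq Cm\,x^{\deg q-m}$, which tends to zero in $L^2$.

\emph{Step 2: $H_y$ is rational.} The function $Y=QH_y$ satisfies $Y(i\omega)-Y(-i\omega)=2iy(\omega)$. For $\Re s<0$, define $Y(s)=Y(-s)+2iy(s/i)$. This extension is continuous across the imaginary axis, hence meromorphic on $\C$. Its poles are simple and lie among the $m$ roots of $1+(s/(iR))^{2m}$ with $\Re s<0$. Let $b_m$ be the real monic polynomial with these roots. Since $Y/Q\to0$ at infinity, Liouville's theorem gives $H_y=N_1/(Qb_m)$ with $\deg N_1<m+2j$. Lemma~\ref{lem:real} provides a controller of order at most $m+\nu_1$, where $\nu_1=2j+n$. It is stabilizing whenever $Q(V_{\kappa,\tau}-H_y)$ has no zero in $\C^+$.

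\emph{Step 3: stability.} For large $k$, Lemma~\ref{lem:surgery}(c) excludes zeros in $\Sigma_{2\Omega}$. The interval $[\Omega,2\Omega]$ contains an integer multiple of $\pi/\tau$. By Lemma~\ref{lem:high}, it remains to check \eqref{eq:sign} for $\Im H_y(i\omega)=y(\omega)/Q(i\omega)$. Let $\omega\geq\Omega$ and $|\cos\tau\omega|\leq1/2$; negative frequencies follow by symmetry.

If $\omega\leq k\pi$, then $|\tau\omega-\omega|\leq1/4$. So $|\cos\omega|\leq3/4$, and $\sin\tau\omega$ has the sign of $\sin\omega$. For $\omega\leq R$, we get $y\sin\omega<0$ from \eqref{eq:qsign}. For $\omega>R$, we have $\omega\geq R+\frac12$ and $q(\omega)>0$. As $k_0$ is even, $S_k(\omega)\sin\omega<0$, so again $y\sin\omega<0$. Thus \eqref{eq:sign} holds for every $\kappa>0$.

If $\omega\geq k\pi$, then $|S_k(\omega)|\leq\prod_{l=1}^k(\omega/(l\pi))^2\leq(e\omega/(k\pi))^{2k}$. Hence
\[
|y(\omega)|\leq C\omega^{\deg q}\Big(\frac{e\omega}{k\pi}\Big)^{2k}\Big(\frac R\omega\Big)^{2m}\leq C(k\pi)^{\deg q}e^{2k}\Big(\frac{k_0}{k}\Big)^{2m},
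\]
because the middle expression decreases in $\omega$ for large $k$. Also, $Q(i\omega)$ is bounded below by a positive constant, $|\sin\tau\omega|\geq\sqrt3/2$ and $k\leq m$. So the left-hand side of \eqref{eq:sign} is less than $(C_1/k)^{2m}$ for a suitable $C_1$.
\end{proof}

\paragraph{End of the proofs.}
If $\nu^*(\kappa_-,\kappa_+,0)$ is finite, the function $f/\rho$ from Lemma~\ref{lem:schur} competes in \eqref{eq:gamma}, so $\rho\gamma<1$. Conversely, if $\rho\gamma<1$ and $\kappa_->0$, apply Proposition~\ref{prop:upper} with $m=2k$ and $k$ large. This proves Theorem~\ref{th:margin}.

For Theorem~\ref{th:order}, put $\theta=\delta+1/\nu$ and note that $\theta\geq e^{-\nu}$. Since $\kappa_+<\kappa^*$, Proposition~\ref{prop:upper} applies with $\kappa_-=0$. Take $m=\nu-\nu_1$ and $k=\lfloor\min(m/2,1/(4\pi\delta))\rfloor$. For large $\nu$ and small $\delta$, we have $k\geq k_1$, $1/k\leq C\theta$ and $(C_1/k)^{2m}<\kappa_+$. Hence
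\[
\eps_\nu(\delta)\leq(C\theta)^{2(\nu-\nu_1)}\leq(b\theta)^{2\nu}.
\]

Suppose now that $\nu^*(\eps,\kappa_+,\delta)\leq\nu$. Adding decoupled stable states, we may assume that the order is exactly $\nu$. If $\eps\leq\kappa_+/2$, then $\rho$ is bounded below by a positive constant. Since $\delta+1/\bar n\geq\theta/(n+1)$, Proposition~\ref{prop:lower} gives $\eps\geq(\theta/C)^{2(\nu+n)}\geq(a\theta)^{2\nu}$. For small $a$, the last bound also holds when $\eps>\kappa_+/2$. This proves \eqref{eq:law}.

Finally, $\nu=\nu^*(\eps,\kappa_+,\delta)$ tends to infinity as $\eps\to0$, and $\eps_\nu(\delta)\leq\eps\leq\eps_{\nu-1}(\delta)$. Taking logarithms in \eqref{eq:law} gives \eqref{eq:asym2}. For $\delta=0$, it gives $\log(1/\eps)=2\nu\log\nu+O(\nu)$, and \eqref{eq:asym} follows. \hfill$\square$

\subsection{Damping intervals that shrink to zero}

\subsubsection{Motivation and statement}

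In Theorem~\ref{th:order}, the damping may be very small and it is also very uncertain. The next theorem separates these two effects.

\begin{theo}\label{th:small}
Along any sequence of intervals with $0<\kappa_-\leq\kappa_+$ and $\kappa_+\to0$,
\[
\limsup\nu^*(\kappa_-,\kappa_+,0)<\infty\quad\Longleftrightarrow\quad\limsup\frac{\log\kappa_-}{\log\kappa_+}<\infty.
\]
In particular, $\nu^*(\kappa,\kappa,0)$ stays bounded as $\kappa\to0$.
\end{theo}

\subsubsection{Proof of Theorem \ref{th:small}}

If $\kappa_-\leq\kappa_+/2$ and $\kappa_+\leq1$, then $\rho\geq\kappa_+/16$. For controllers of bounded order, Proposition~\ref{prop:lower} then bounds $\kappa_-$ below by a fixed power of $\kappa_+$, once $\kappa_+$ is small. The case $\kappa_->\kappa_+/2$ is immediate. This proves the implication from left to right.

For the converse, we place the low-frequency poles of the undamped loop on the imaginary axis, and then move them to the left with narrow filters.

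\paragraph{A lossless design.}
The next lemma uses the symmetrization that underlies the Hermite--Biehler theorem \cite{levin}.

\begin{lemma}\label{lem:even}
There are a positive integer multiple $R$ of $\pi$ and real even polynomials $N_0,D_0$ with the following properties.
\begin{enumerate}
\item[(a)] $\deg N_0<\deg D_0$ and $d$ divides $D_0$.
\item[(b)] For $|s|\geq2R$, $D_0\neq0$ and $|N_0/D_0|\leq9/20$.
\item[(c)] The zeros of $\Delta_0=D_0\cosh s-N_0$ in $\Sigma_{2R}$ are imaginary and simple.
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemmas~\ref{lem:ideal}--\ref{lem:band} to the auxiliary damping interval $[0,\kappa^*/2]$, with $\sigma=(R^2-\omega^2)^{3/2}$. Let $y=q\sigma\mathbf 1_{[-R,R]}$. Put
\[
s=\tfrac R2(\zeta^{-1}-\zeta),\qquad T=\tfrac R2(\zeta^{-1}+\zeta),\qquad\text{so that }T^2=s^2+R^2.
\]
The punctured disk $0<|\zeta|<1$ is mapped conformally onto $\C\setminus i[-R,R]$, and $\Re\zeta>0$ corresponds to $\Re s>0$. Seen from the right half-plane, $T(i\omega)$ equals $\sqrt{R^2-\omega^2}$ for $|\omega|\leq R$ and is imaginary otherwise.

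The polynomial $P_1(s)=iq(s/i)(s^2+R^2)$ is real and odd, and $\Im(P_1T)(i\omega)=y(\omega)$. Thus $P_0=QH_y-P_1T$ takes real values on the imaginary axis and has polynomial growth. By reflection, it is a real even polynomial. So $H_y=(P_0+P_1T)/Q$ extends to an even function on $\C\setminus i[-R,R]$. The function
\[
\Phi(\zeta)=Q\cosh s-P_0-P_1T
\]
is holomorphic for $\zeta\neq0$, real and even. We record two facts about its zeros.

First, $\Phi\neq0$ on $|\zeta|=1$. By evenness, it suffices to consider $Q(\cosh s-H_y)$ on $i[-R,R]$, seen from the right. For $|\omega|\leq\Omega$, use Lemma~\ref{lem:surgery}(c) with $\kappa=0$. For $\Omega\leq|\omega|\leq R$, a zero would require $|\cos\omega|\leq2/5$ and $y(\omega)=0$, contrary to \eqref{eq:qsign}.

Second, the zeros in $0<|\zeta|<1$ are simple and correspond to imaginary $s$. Indeed, by \eqref{eq:qsign} and Lemmas~\ref{lem:high} and \ref{lem:surgery}, $Q(V_\kappa-H_y)$ has no zero in $\C^+$ for small $\kappa>0$. By Hurwitz's theorem and evenness, $\Phi$ has no zero with $\Re s\neq0$. By Rouch\'e's theorem, $\cosh s-H_y$ has exactly one zero in each strip $l\pi\leq\Im s\leq(l+1)\pi$ with $l\geq k_0$, because $|\cosh s|\geq1>|H_y|$ on its edges. The lower half-plane is symmetric.

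Choose $r_0\in(1/2,1)$ such that $\Phi\neq0$ for $r_0\leq|\zeta|\leq1$. On this annulus, $|s|<2R$. For a large even integer $\ell$, set
\[
D_0=Q(\zeta^{-\ell}+\zeta^\ell),\qquad N_0=P_0(\zeta^{-\ell}+\zeta^\ell)+P_1T(\zeta^{-\ell}-\zeta^\ell).
\]
These Laurent polynomials are invariant under $\zeta\mapsto-1/\zeta$ and $\zeta\mapsto-\zeta$. So they are real even polynomials in $s$. Moreover,
\[
\frac{N_0}{D_0}=H_y-\frac{2P_1T}{Q}\cdot\frac{\zeta^{2\ell}}{1+\zeta^{2\ell}},\qquad
\zeta^\ell\Delta_0=\Phi(\zeta)+\zeta^{2\ell}\Phi(-1/\zeta).
\]
Since $\zeta\sim R/(2s)$ at infinity, the first identity gives (a) and (b) for large $\ell$.

On the annulus, the zeros of $\Delta_0$ solve $\Theta=-1$, where $\Theta=\zeta^{2\ell}\Phi(-1/\zeta)/\Phi(\zeta)$. We have $|\Theta|=1$ on the unit circle and, for large $\ell$, $|\Theta|<1$ on $|\zeta|=r_0$. By the maximum principle, the solutions lie on the unit circle, where $s$ is imaginary. They are simple in $\zeta$, because $\zeta\Theta'/\Theta=2\ell+O(1)$ there. They are also simple in $s$, because $ds/d\zeta$ vanishes only at $\pm i$, where $\Theta=1$.

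Near the compact set $\{|\zeta|\leq r_0,\ |s|\leq4R\}$, we have $\zeta^\ell\Delta_0\to\Phi$ uniformly. For large $\ell$, the zeros of $\Delta_0$ in this set lie in small disks centered at zeros of $\Phi$, and each disk contains exactly one zero. The symmetry $s\mapsto-\bar s$ forces it to be imaginary. This proves (c).
\end{proof}

\paragraph{Moving the poles to the left.}
Let $i\omega_1,\dots,i\omega_k$ be the zeros of $\Delta_0$ in $\Sigma_{2R}$. By (b), $|\omega_l|<2R$. The numbers $\Delta_0'(i\omega_l)$ are nonzero and imaginary. Fix an integer $M\geq2$. Let $\phi$ be twice the stable part of the partial fraction expansion of $1/(1+(-s^2)^M)$. Then $\phi$ is real, stable and strictly proper of degree $M$, with $\phi(0)=1$ and $\Re\phi(i\omega)=1/(1+\omega^{2M})$. Put
\[
t=\kappa_+^{2/3},\qquad Z(s)=t\sum_{l=1}^k\Delta_0'(i\omega_l)\,\phi\Big(\frac{s-i\omega_l}{\sqrt t}\Big),\qquad H=\frac{N_0-Z}{D_0}.
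\]
The function $Z$ is real, has a Hurwitz denominator of degree at most $kM$, and is $O(t)$ on $\C^+$. Lemma~\ref{lem:real} provides a controller of order at most $\deg D_0+kM+n$, a bound independent of $\kappa_+$. It is stabilizing for $(\kappa,1)$ if
\begin{equation}\label{eq:pert}
D_0(V_\kappa-H)=\Delta_0+\kappa D_0\sinh s+Z
\end{equation}
has no zero in $\C^+$.

Let $\kappa\leq\kappa_+=t^{3/2}$, and suppose that \eqref{eq:pert} vanishes at some $s\in\Sigma_{2R}$. Then $\Delta_0(s)=O(t)$. Since the zeros of $\Delta_0$ are simple, $s-i\omega_l=O(t)$ for some $l$. In the sum defining $Z$, the $l$-th value of $\phi$ is $1+O(\sqrt t)$ and the others are $O(\sqrt t)$. Hence
\[
0=\Delta_0'(i\omega_l)(s-i\omega_l+t)+O(t^{3/2}).
\]
This gives $\Re s=-t+O(t^{3/2})$, a contradiction for small $\kappa_+$.

For small $\kappa_+$, we also have $|H|\leq1/2$ on $\{s\in\C^+:|s|\geq2R\}$. On the imaginary axis, $N_0$ and $D_0$ are real, and $\Im Z$ involves only $\Re\phi$. So, uniformly for $|\omega|\geq2R$,
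\[
\Im H(i\omega)=O(t^{M+1})=o\big(\kappa_+^{2M/3}\big).
\]
By Lemma~\ref{lem:high}, the system is stable for all $\kappa\in[\kappa_+^{2M/3},\kappa_+]$ once $\kappa_+$ is small enough. As $M$ is arbitrary, Theorem~\ref{th:small} follows. \hfill$\square$

\section{Examples}

We restore an arbitrary nominal travel time $\tau$ by replacing $A$ with $\tau A$ in \eqref{eq:pick}. Note that $\kappa^*=1/\sinh^2(\frac12\log\gamma)$.

\subsection{One real unstable pole}

If $d_+(s)=s-p$, then $\gamma=e^{p\tau}$. By Theorem~\ref{th:margin}, a single controller covers $[\kappa_-,\kappa_+]$ at the nominal speed if and only if
\[
\frac{1+\kappa_+}{1+\kappa_-}<\coth^2\frac{p\tau}{2}.
\]
At $\kappa=1$, the string is a pure delay. Every interval $[\eps,1]$ can be covered exactly when $p\tau\leq2\log(1+\sqrt2)\approx1.76$. When this inequality is strict, the least order is given by \eqref{eq:asym}.

\subsection{An unstable oscillator}

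If $d_+$ has exactly the two roots $x\pm i\omega$, with $\omega>0$, the $2\times2$ Pick determinant gives
\[
\log\gamma=x\tau+\operatorname{arsinh}\Big(\frac x\omega|\sin\omega\tau|\Big).
\]
The second example of \cite{source} has $A=\left[\begin{smallmatrix}0&1\\-2&0.1\end{smallmatrix}\right]$ and $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$, so $x=0.05$ and $\omega^2=1.9975$. For $\tau=1$, we find $\kappa^*\approx554$. Thus $[\eps,500]$ can be covered for every $\eps>0$, with the least order given by \eqref{eq:asym}. By Proposition~\ref{prop:lower}, no single controller covers an interval $(0,\kappa_+]$, however small $\kappa_+$ is.

\section{Conclusion}

For an exponentially unstable controllable ODE actuated through a string of known speed, we determined which damping intervals a finite-dimensional linear time-invariant feedback of the ODE state can cover. For a fixed upper end below $\kappa^*$, we obtained the exact leading term of the least order, and its growth rate under a small uncertainty on the speed. For a known speed and intervals shrinking to zero, we characterized when the order stays bounded. The constructions are asymptotic and their constants were not optimized. The best constants $a$ and $b$ in \eqref{eq:law} remain unknown. So does the growth of the order at $\kappa_+=\kappa^*$, where we have proved only finiteness and the lower bound.

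\begin{thebibliography}{99}

\bibitem{apkarian}
P.~Apkarian and D.~Noll.
\newblock Boundary feedback control of an anti-stable wave equation.
\newblock arXiv:2002.07567, 2020.

\bibitem{bajodek}
M.~Bajodek, H.~Lhachemi, and G.~Valmorbida.
\newblock Design of low-dimensional controllers for high-dimensional systems.
\newblock arXiv:2310.13477, 2023.

\bibitem{balas}
M.~J. Balas.
\newblock Feedback control of flexible systems.
\newblock {\em IEEE Transactions on Automatic Control}, 23(4):673--679, 1978.

\bibitem{bgr}
J.~A. Ball, I.~Gohberg, and L.~Rodman.
\newblock {\em Interpolation of Rational Matrix Functions}.
\newblock Birkh\"auser, 1990.

\bibitem{dynamic}
M.~Barreau, F.~Gouaisbaut, and A.~Seuret.
\newblock Stabilization of an unstable wave equation using an infinite dimensional dynamic controller.
\newblock arXiv:1807.08999, 2018.

\bibitem{source}
M.~Barreau, F.~Gouaisbaut, A.~Seuret, and R.~Sipahi.
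\newblock Input / output stability of a damped string equation coupled with ordinary differential system.
\newblock arXiv:1801.09916, 2018.

\bibitem{lyap}
M.~Barreau, A.~Seuret, F.~Gouaisbaut, and L.~Baudouin.
\newblock Lyapunov stability analysis of a string equation coupled with an ordinary differential system.
\newblock {\em IEEE Transactions on Automatic Control}, 2018, DOI:10.1109/TAC.2018.2802495.

\bibitem{bontsema}
J.~Bontsema, R.~F. Curtain, and J.~M. Schumacher.
\newblock Robust control of flexible structures: a case study.
\newblock {\em Automatica}, 24(2):177--186, 1988.

\bibitem{fkirine}
M.~Fkirine and L.~Paunonen.
\newblock Dynamic stabilisation of boundary control systems.
\newblock arXiv:2605.28189, 2026.

\bibitem{fot}
C.~Foias, H.~\"Ozbay, and A.~Tannenbaum.
\newblock {\em Robust Control of Infinite Dimensional Systems: Frequency Domain Methods}.
\newblock Springer, 1996.

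\bibitem{gonchar}
A.~A. Gonchar.
\newblock Zolotarev problems connected with rational functions.
\newblock {\em Mathematics of the USSR-Sbornik}, 7(4):623--635, 1969.

\bibitem{kt}
P.~P. Khargonekar and A.~Tannenbaum.
\newblock Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty.
\newblock {\em IEEE Transactions on Automatic Control}, 30(10):1005--1013, 1985.

\bibitem{krstic}
M.~Krstic.
\newblock Compensating a string PDE in the actuation or sensing path of an unstable ODE.
\newblock {\em IEEE Transactions on Automatic Control}, 54(6):1362--1368, 2009.

\bibitem{levin}
B.~Ya. Levin.
\newblock {\em Distribution of Zeros of Entire Functions}.
\newblock American Mathematical Society, 1964.

\bibitem{sarason}
D.~Sarason.
\newblock Generalized interpolation in $H^\infty$.
\newblock {\em Transactions of the American Mathematical Society}, 127:179--203, 1967.

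\bibitem{smith}
M.~C. Smith and K.~P. Sondergeld.
\newblock On the order of stable compensators.
\newblock {\em Automatica}, 22(1):127--129, 1986.

\bibitem{tannenbaum}
A.~Tannenbaum.
\newblock Feedback stabilization of linear dynamical plants with uncertainty in the gain factor.
\newblock {\em International Journal of Control}, 32(1):1--16, 1980.

\bibitem{flotow}
A.~H. von Flotow and D.~W. Vos.
\newblock The need for passive damping in feedback controlled flexible structures.
\newblock In {\em Proceedings of Damping '91}, 1991.

\bibitem{xia}
T.~Xia, G.~Casadei, F.~Ferrante, and L.~Scardovi.
\newblock Exponential stabilization of infinite-dimensional systems by finite-dimensional controllers.
\newblock arXiv:2309.01934, 2023.

\end{thebibliography}

\end{document}
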